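# Short Proofs for Qubit Routing with Commuting Gates via Level Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum processor couples only some pairs of its qubits, so a compiler has to move qubits by swaps. For commuting gates, Stargalla and Wagner modelled this task as the Token Meeting Problem. They determined the worst-case order of the number of swaps, proved NP-completeness, and described the polytopes behind their integer programs. In this work, we give short, self-contained proofs of all three results. The main simplification concerns the description by biclique inequalities, which they derived from a classification of the facets of the bipartite implication polytope. We replace this derivation by a single integration over level sets, and we correct a degenerate case of the statement.

## 1 Introduction

Every gate executed on a present-day quantum computer is a source of error. This includes the swap gates that a compiler inserts to bring interacting qubits next to each other. *Qubit routing* is the task of keeping this overhead small.

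**Commuting gates.** If all gates commute, it only matters that each interacting pair of qubits is adjacent at some time. Stargalla and Wagner [1] call the resulting problem the *Token Meeting Problem* (TMP). They show that it is NP-hard and that the worst case on $n$ qubits takes $\Theta(n^2)$ swaps.

**Linearizing adjacency.** In an integer program, the positions of two qubits are unit vectors $x$ and $y$, and their adjacency is a bilinear function of $(x,y)$. The fastest model in [1] represents this function by one binary variable. Its inequalities come from a complete description of the resulting convex hull in terms of bicliques and antibicliques.

### 1.1 Our Contribution

Of the three results of [1], the polyhedral one has by far the longest proof, and it is our main target.

The proof of the biclique description [1, Theorem B.8] passes to the bipartite implication polytope and imports the classification of its facets from [5]. It extends that classification to implicit equations, and then reduces multi-block inequalities to single blocks, separately for equations and facets. For the one-sided version [1, Theorem B.9], these arguments have to be rerun with modifications.

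We obtain both versions from Theorem 4.3. Its proof writes an arbitrary valid inequality as an integral of biclique inequalities. It involves no facets, implicit equations or auxiliary polytope. The only fact it uses is that a polytope is the intersection of the half-spaces containing it. For the remaining description [1, Theorem B.2], we replace the row-bicoloring proof of total unimodularity by the observation that the variables and slacks form a flow.

We also prove the bounds, including the explicit bound $(n-2)^2$, and NP-completeness. These proofs are shorter than those in [1], but their ideas are known. In particular, we do not claim to improve on the one-sentence argument of [2] for the order $\mathcal O(n^2)$.

### 1.2 Related Work

When all pairs have to meet, the minimum number of steps is the *acquaintance time* of Benjamini, Shinkar and Tsur [2]. They observe that walking each token around a spanning tree gives the bound $2n^2$, and they prove that the acquaintance time is NP-hard to compute. Angel and Shinkar [3] bound it by $\mathcal O(n^{3/2})$. The idea of parking each finished token on a leaf, which gives $(n-2)^2$, and the count for the lower bound are taken from [1]. Our hardness proof follows the reduction from Hamiltonicity of Maslov, Falconer and Mosca [4].

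The closest polyhedral work is that of Burlacu, Gemander and Kuen [5]. The nested sets in their block inequalities are a discrete counterpart of our level sets. Theorem 4.3 can also be deduced from Strassen's coupling theorem [6] in its form with deficiency [7, Proposition 6], and thus from max-flow min-cut. We use none of these results.

Cutting weights at a threshold is a classical device. It appears in the linear programming proof of Kőnig's theorem and in transport duality for $\{0,1\}$-valued costs [8, Chapter 1]. Our contribution is to apply it directly to the valid inequalities, so that no coupling has to be constructed. The cycle argument in Theorem 4.1 is the standard proof that flow polyhedra are integral.

## 2 The Token Meeting Problem

We begin with the definitions of [1].

**Definition 2.1.** An *instance* consists of a connected graph $H=(V,E)$ on $n\ge2$ nodes and a graph $A$ on $n$ *tokens*. A *placement* puts one token on each node. A *swap* exchanges the tokens at the ends of an edge of $H$, and a *step* performs the swaps of a matching. Two tokens *meet* when they occupy adjacent nodes.

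**Definition 2.2.** A *solution* is an initial placement with a sequence of steps such that any two tokens adjacent in $A$ meet, initially or after some step. The least numbers of swaps and of steps in a solution are denoted by $\mathrm{MS}(H,A)$ and $\mathrm{MT}(H,A)$.

Performing the swaps of a step one at a time loses no meeting. In particular, $\mathrm{MT}(H,A)\le \mathrm{MS}(H,A)$.

## 3 Bounds on the Number of Swaps and Steps

This section covers Lemma 3.4 and Theorems 3.5, 3.9, 3.13 and 3.16 of [1].

### 3.1 Upper Bounds

**Theorem 3.1.** *Every instance has a solution with at most $(n-2)^2$ swaps and steps, from any initial placement.*

*Proof.* We may assume that $H$ is a tree and $A=K_n$. The case $n=2$ is trivial. For $n\ge3$, let $v$ be a leaf and let $p$ be the token on its neighbor. The non-leaves form a subtree with at most $n-3$ edges. Swap $p$ along a closed walk that uses each of these edges twice, and then onto $v$. This takes at most $2n-5$ swaps.

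A token cannot move before it has met $p$, and every node lies on or next to the walk. Hence $p$ meets all other tokens. By induction on $H-v$, the total is at most $2n-5+(n-3)^2=(n-2)^2$. ∎

For $n=m^2+1$, the tree $\mathrm{QSST}_n$ consists of a root and $m$ attached paths with $m$ nodes each. We combine the strategy of [2, Proposition 4.3] with the usual odd–even schedule.

**Proposition 3.2.** $\mathrm{MT}(\mathrm{QSST}_n,K_n)\le 3n^{3/2}$.

*Proof.* For each token in turn, bring it to the root in at most $m$ steps. Then, inside all $m$ paths at once, swap the odd and the even edges alternately for $2m$ steps. Each token on a path runs back and forth with period $2m$, pausing for one step at either end. It therefore meets the token on the root. The total is at most $3mn$ steps. ∎

This order is optimal, since $\mathrm{QSST}_n$ is a spanning subgraph of the graph $O_{m,m}$, which needs $\Omega(n^{3/2})$ steps by [2, Proposition 4.3]. Thus that proposition already refutes the linear bound for trees proposed in [1, Conjecture 3.12].

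### 3.2 Lower Bounds

**Theorem 3.3.** *If $H$ has maximum degree $\Delta\ge2$, then*
$$\mathrm{MS}(H,K_n)\ge\frac{n(n-1-\Delta)}{4\Delta-4}\qquad\text{and}\qquad \mathrm{MT}(H,K_n)\ge\frac{n-1-\Delta}{2\Delta-2}.$$
*In particular, paths need $\Omega(n^2)$ swaps and $\Omega(n)$ steps.*

*Proof.* At least $n(n-1-\Delta)/2$ pairs of tokens are initially non-adjacent. A swap gives each of its two tokens at most $\Delta-1$ new neighbors, and a step contains at most $n/2$ swaps. ∎

### 3.3 Complexity

**Theorem 3.4.** *Given $(H,A)$ and $k$, it is NP-complete to decide whether $\mathrm{MS}(H,A)\le k$, and likewise whether $\mathrm{MT}(H,A)\le k$.*

*Proof.* By Theorem 3.1, optimal solutions are certificates of polynomial size. If $A$ is a path and $k=0$, both questions ask whether the connected graph $H$ has a Hamiltonian path, which is NP-complete [9]. ∎

## 4 Linear Descriptions of Polytopes

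Let $G$ be a bipartite graph with nonempty finite sides $X,Y$ and edge set $F\subseteq X\times Y$. We write $x(I)=\sum_{i\in I}x_i$. Further, $\delta(v)$ is the set of edges at a node $v$, and $e_v$ is the unit vector indexed by $v$.

### 4.1 Strengthened McCormick Linearization

The first linearization has one variable per edge.

**Theorem 4.1** ([1, Theorem B.2]). *Let $\mathcal P_X$ and $\mathcal P_Y$ be partitions of $X$ and $Y$ such that the neighbors of each node lie in a single class. Consider the constraints*
$$x(I)=1\ \ (I\in\mathcal P_X),\qquad y(J)=1\ \ (J\in\mathcal P_Y),\qquad z(F)\ge1.\tag{1}$$
*The convex hull of the binary points satisfying (1) and*
$$z_{ij}\le x_i,\qquad z_{ij}\le y_j\qquad((i,j)\in F)\tag{2}$$
*is the polytope $P$ of nonnegative points satisfying (1) and*
$$z(\delta(i))\le x_i\ \ (i\in X),\qquad z(\delta(j))\le y_j\ \ (j\in Y).\tag{3}$$

*Proof.* At a binary point satisfying (1), each node has at most one neighbor of value $1$, so (2) and (3) are equivalent. Since $P$ lies in the unit cube, it remains to show that its vertices are integral.

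Take a network whose nodes are the classes, the elements of $X\cup Y$, and two new nodes $s,t$. Each variable and each slack becomes an arc:

| Arc | Flow |
|---|---|
| $I\to i$ for $i\in I\in\mathcal P_X$ | $x_i$ |
| $i\to j$ for $(i,j)\in F$ | $z_{ij}$ |
| $j\to J$ for $j\in J\in\mathcal P_Y$ | $y_j$ |
| $i\to t$ for $i\in X$ | $x_i-z(\delta(i))$ |
| $s\to j$ for $j\in Y$ | $y_j-z(\delta(j))$ |
| $s\to t$ | $z(F)-1$ |

This identifies $P$ affinely with the nonnegative flows in which each $I$ sends $1$, each $J$ receives $1$, $s$ sends $|\mathcal P_Y|-1$, $t$ receives $|\mathcal P_X|-1$, and flow is conserved on $X\cup Y$.

These amounts are integers, so no node is incident with exactly one fractional arc. If there are fractional arcs, they therefore contain an undirected cycle. A small amount of flow can be pushed around it in either direction, so the point is not a vertex. ∎

To obtain [1, Corollary 4.1], let $X$ and $Y$ each consist of $T$ copies of $V$, one class per time. Join two nodes if they belong to the same time and are adjacent in $H$.

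### 4.2 Linearization via Aggregation of Products

The second linearization has a single variable $z$. We let a set $L$ of pairs force $z=1$ and a set $U$ of pairs permit it.

**Definition 4.2.** For $L\subseteq U\subseteq X\times Y$, let
$$S(L,U)=\{(e_i,e_j,z):\ i\in X,\ j\in Y,\ z\in\{0,1\},\ \mathbf 1_L(i,j)\le z\le \mathbf 1_U(i,j)\}.$$

The polytopes of [1] are
$$C_{XY}(G)=\operatorname{conv}S(F,F)\qquad\text{and}\qquad C^{\le}_{XY}(G)=\operatorname{conv}S(\emptyset,F).$$
They model $z=\sum_{(i,j)\in F}x_iy_j$ and $z\le\sum_{(i,j)\in F}x_iy_j$, respectively.

We now come to the main result. In it, $I\subseteq X$ and $J\subseteq Y$ may be empty, so that the choice $(I,J)=(X,\emptyset)$ gives $0\le z\le1$.

**Theorem 4.3.** *The polytope $\operatorname{conv}S(L,U)$ consists of the points $(x,y,z)$ with $x,y\ge0$, $x(X)=y(Y)=1$ and*
$$x(I)+y(J)\le 1+z\qquad\text{whenever } I\times J\subseteq L,\tag{4}$$
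$$x(I)+y(J)\le 2-z\qquad\text{whenever } (I\times J)\cap U=\emptyset.\tag{5}$$

*Proof.* At a point $(e_i,e_j,z)\in S(L,U)$, the left-hand side is at most $1$ unless $(i,j)\in I\times J$. In that case it equals $2$, and we have $z=1$ in (4) and $z=0$ in (5). So the system is valid.

Conversely, let $(x,y,z)$ satisfy the system. We show that it satisfies every inequality
$$a^\top x+b^\top y\le cz+d$$
that is valid on $S(L,U)$. Replacing $z$ by $1-z$ and $(L,U)$ by the complements $(U^{\mathsf c},L^{\mathsf c})$ interchanges (4) and (5) and negates $c$. Hence we may assume $c\ge0$.

Since $x(X)=y(Y)=1$, we may add a constant to $d$ and all $b_j$, and then another constant to $d$ and all $a_i$. We choose them so that $\max_j b_j=c$ and $d=c$. Validity now gives $a_i+b_j\le2c$ for all pairs, so $a_i\le c$ for all $i$. It also gives
$$a_i+b_j\le c\qquad\text{for }(i,j)\notin L,\tag{6}$$
because then $(e_i,e_j,0)\in S(L,U)$.

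For $\theta\in[0,c]$, consider the level sets
$$I_\theta=\{i: a_i>\theta\},\qquad J_\theta=\{j: b_j>c-\theta\}.$$
By (6), we have $I_\theta\times J_\theta\subseteq L$. Since $a_i,b_j\le c$, the set of $\theta$ with $i\in I_\theta$ has length $\max(a_i,0)$, and the set of $\theta$ with $j\in J_\theta$ has length $\max(b_j,0)$. Using $x,y\ge0$ and then (4), we obtain
$$a^\top x+b^\top y\ \le\ \int_0^c\bigl(x(I_\theta)+y(J_\theta)\bigr)\,d\theta\ \le\ c(1+z)\ =\ cz+d.\qquad∎$$

A pair $(I,J)$ is a *biclique* of $G$ if $I\times J\subseteq F$, and an *antibiclique* if $(I\times J)\cap F=\emptyset$.

**Corollary 4.4.** *Among the points of the unit cube with $x(X)=y(Y)=1$, the polytope $C^{\le}_{XY}(G)$ is described by $x(I)+y(J)\le2-z$ for all maximal antibicliques. The polytope $C_{XY}(G)$ is described by these inequalities together with $x(I)+y(J)\le1+z$ for all maximal bicliques.*

*Proof.* Apply Theorem 4.3 to $(\emptyset,F)$ and $(F,F)$. The inequalities in which $I$ or $J$ is empty follow from $0\le z\le 1$. The others only become stronger when $I$ and $J$ are enlarged. ∎

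**The degenerate case.** If $F$ is not a product set, Corollary 4.4 is exactly [1, Theorems B.8 and B.9]. If $F=I\times J$, those theorems impose the equation $x(I)+y(J)=1+z$, which needs a correction:

- For $C_{XY}(G)$, it fails at $(e_i,e_j,0)$ whenever there are $i\notin I$ and $j\notin J$.
- For $C^{\le}_{XY}(G)$, it fails at $(e_i,e_j,0)$ whenever there is a pair $(i,j)\in F$.

In the remaining cases, the equation reads $z=x(I)$, $z=y(J)$ or $z=0$. The polytope is then the graph of this linear function over the product of the two simplices, and the statements of [1] hold trivially.

The application to routing is unaffected. There, $X$ and $Y$ are copies of $V$ and $F=\{(i,j):\{i,j\}\in E\}$. This set contains some $(i,j)$ and $(j,i)$ but not $(i,i)$, so it is not a product. Thus Corollary 4.4 yields [1, Corollary 4.2].

## 5 Conclusion

We have reproved the bounds, the NP-completeness and the linear descriptions of [1]. The only outside facts needed are the half-space description of polytopes and the hardness of finding a Hamiltonian path. The biclique description requires no facet theory: after normalization, the level sets of any valid inequality are bicliques, and integrating over them recovers the inequality.

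One question remains open here. By Theorems 3.1 and 3.3, the worst-case number of swaps lies between $(1/4-o(1))n^2$ and $n^2$. What is the correct constant?
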